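# Sparse sampling for approach-evasion differential games: a staircase of thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what sampling-based value iteration computes when its time step is too short for the samples to act as a grid. We study a synchronous version of the iGame algorithm with $n$ uniform samples in dimension $N\ge2$ and about $k_n$ neighbors per sample. The dynamics are Lipschitz, the approaching player has convex velocity sets, and the goal and constraint sets are compact. Let $k_n=(\log n)^\beta$, and let the ratio of dilation size to time step vanish slowly. We prove that the estimates converge almost surely at every state, for every $\beta>0$ other than $1,\frac12,\frac14,\dots$. If $\beta>1$, the limit is the value of the game. If $2^{-r}<\beta<2^{1-r}$, it is the smallest supersolution of the Isaacs equation after $r$ rounds of an explicit pruning of the Hamiltonian. In the plane only the first threshold matters, but a single game in $\mathbb R^3$ changes its limit at every one of them. We also characterize the dynamics for which arbitrarily slow growth of $k_n$ suffices.

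## I. Introduction

Sampling-based algorithms replace a continuous state space by random points and connect nearby points. The cost of an update is governed by the number of neighbors of a point, so one would like to know how small this number can be. In geometric motion planning, order $\log n$ neighbors give asymptotic optimality [1]. A large constant already gives paths within a constant factor of the optimum [2]. The reason is that a path can go around the rare regions that contain no sample.

Mueller, Zhu, Karaman and Frazzoli [3] brought incremental sampling to approach-evasion differential games. Here one player, the angel, tries to reach a goal quickly while respecting a state constraint, and the other player, the demon, opposes this. Their iGame algorithm takes a time step much longer than the dispersion of the samples. Every hole in the sample set can then be stepped over, at the price of more than logarithmically many neighbors. If the step is shortened, the holes become obstacles, and the demon can steer the state into them. It is not clear whether the algorithm still converges, or to what.

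*Contributions.* We answer this question for a synchronous version of iGame, under Assumptions II.1 and III.1 below. Let $h_n$ be the time step and $k_n=nh_n^N$. Consider the directions in which the angel cannot be pushed back. We *prune* this set by deleting every part that can be isolated inside a pointed convex cone. Theorem III.1 shows that if

$$(\log n)^{2^{-r}}\ll k_n\ll(\log n)^{2^{1-r}}$$

and the relative dilation vanishes slowly enough, then the algorithm solves the game pruned exactly $r$ times. No controllability or continuity of the value is needed.

Theorem IV.1 shows that all these thresholds occur in dimension three. In particular, for each $r\geq1$ there is a game whose neighbor threshold for convergence to the true value is $(\log n)^{2^{1-r}}$. Corollary III.1 identifies the dynamics that need no power of $\log n$ at all. Section V applies the results to the two examples of [3].

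*Literature review.* The discretization in [3] comes from the viability scheme of Cardaliaguet, Quincampoix and Saint-Pierre [4]. Both works require the spatial resolution to be negligible compared with the time step, as does the recent one-player algorithm iPolicy [5]. The sub-logarithmic analysis of Solovey and Kleinbort [2] concerns one player without dynamics. To our knowledge, the pruned limits and the thresholds below $\log n$ are new.

The closest ideas come from monotone cellular automata. Their behavior is classified by stable directions in [6], and barriers are routed around sparse clusters by a multi-scale argument in [7]. Our upper bound follows that general plan. Random perturbations of such growth models are studied in [8], permanently closed sites in [9], and the pinning of interfaces by random obstacles in [10]. Our lower bound estimates a rare event by a product over scales, an idea familiar from [11]. We also use relaxed limits [12], extremal aiming [13], and a representation of Hamiltonians by games in the manner of [14].

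## II. Problem formulation

### A. Problem formulation

The state obeys $\dot x=f(x,u,w)$ in $\mathbb R^N$, with $N\ge2$. The angel chooses a measurable control $u(\cdot)$ with values in $U$, and the demon chooses a measurable control $w(\cdot)$ with values in $W$.

**Assumption II.1.**

- (A1) The sets $U$, $W$, $\mathcal X$, $\mathcal X_{\rm goal}$ and $\mathcal X_{\rm free}$ are compact and nonempty, and $\mathcal X_{\rm goal}\subseteq\mathcal X_{\rm free}\subset\operatorname{int}\mathcal X$.
- (A2) The function $f$ is continuous, bounded in norm by $M$, and $\ell$-Lipschitz in $x$.
- (A3) Every set $f(x,U,w)$ is convex.

Let $t(x,u,w)\in[0,\infty]$ be the first time at which the trajectory from $x$ meets $\mathcal X_{\rm goal}$ without having left $\mathcal X_{\rm free}$. The minimum time function is

$$T^*(x)=\inf_\gamma\sup_{w(\cdot)}t(x,\gamma(w),w),$$

where $\gamma$ ranges over the nonanticipating strategies of the angel.

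**Remark II.1.** In [3] the goal is open and convexity is imposed on the demon's velocities. We take the goal closed and the angel's velocities convex, which makes $T^*$ lower semicontinuous. No theorem of [3] is used below.

### B. Notations

We write $\mathcal B(x,s)$ for the closed ball, $\mathbb S$ for the unit sphere, $\mu$ for Lebesgue measure, and $M_1=M+1$. A *pointed cone* is a closed convex cone that contains no line. The Hamiltonian is

$$H(x,p)=\min_{w\in W}\max_{u\in U}\;p\cdot f(x,u,w).$$

It is positively homogeneous and $M$-Lipschitz in $p$.

### C. Preliminary on supersolutions

Let $G$ be a real function of $(x,p)$. A *$G$-supersolution* is a lower semicontinuous function $V:\mathbb R^N\to[0,\infty]$ that equals $\infty$ off $\mathcal X_{\rm free}$ and satisfies

$$G(x,-\nabla\varphi(x))\ge1$$

whenever $x\notin\mathcal X_{\rm goal}$, $V(x)<\infty$, $\varphi$ is smooth, and $V-\varphi$ has a local minimum at $x$.

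The following characterization is classical; compare [4], [15]. The Appendix includes a proof for our conventions.

**Lemma II.1.** Under Assumption II.1, $T^*$ is the smallest $H$-supersolution.

## III. The sparse iGame Algorithm

### A. Algorithm statement

The algorithm has two free parameters, the time step $h_n$ and the dilation size $\alpha_n$. Table I lists the derived quantities.

**Table I: Basic notations**

| Symbol | Meaning |
|---|---|
| $S_n$ | the first $n$ independent uniform samples from $\mathcal X$ |
| $k_n=nh_n^N$ | the order of the number of samples within one step |
| $\varepsilon_n=\alpha_n/h_n$ | the relative dilation |
| $\rho_n=h_n^{1/3}$ | the margin added to the goal and constraint sets |

**Algorithm 1.** At iteration $n$, draw one new sample. Then define $T_n(x)$ for each $x\in S_n$ by the first rule that applies.

1. If $\operatorname{dist}(x,\mathcal X_{\rm free})>\rho_n$, set $T_n(x)=\infty$.
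2. If $\operatorname{dist}(x,\mathcal X_{\rm goal})\le\rho_n$, set $T_n(x)=0$.
3. Otherwise, with $\min\emptyset=\infty$, set

$$T_n(x)=h_n+\max_{w\in W}\min\big\{T_{n-1}(y):u\in U,\ y\in S_{n-1}\cap\mathcal B(x+h_nf(x,u,w),\alpha_n)\big\}.\tag{1}$$

The estimate at a state $x\in\mathbb R^N$ is $\widehat T_n(x)=\min\{T_n(y):y\in S_n\cap\mathcal B(x,\rho_n)\}$.

After the transform $1-e^{-T}$, rule (1) is the update of iGame, performed once per iteration at every sample. We depart from [3] in three ways: the parameters are not tied to the dispersion, a step costs $h_n$ and may use all of $U$, and the boundary values are imposed with the margin $\rho_n$.

**Assumption III.1.** For large $n$, the sequences $h_n$ and $\alpha_n$ are nonincreasing and $k_n$ is nondecreasing. Moreover $k_n\to\infty$, $k_n=n^{o(1)}$ and $\varepsilon_n\to0$.

### B. Performance analysis

Let $A\subseteq\mathbb S$ be compact. A pointed cone $P$ is *isolating* for $A$ if $\partial P\cap A=\emptyset$. The *pruned set* $A'$ consists of the points of $A$ that lie in no isolating cone. It is again compact. Define

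$$\Sigma_0(x)=\{p\in\mathbb S:H(x,p)\ge0\},\qquad\Sigma_{r+1}(x)=\Sigma_r(x)',\qquad\Sigma_\infty(x)=\bigcap_r\Sigma_r(x).$$

For $r\in\{0,1,\dots,\infty\}$, let $H_r(x,p)=H(x,p)$ if $p\ne0$ and $p/|p|\in\Sigma_r(x)$, and let $H_r(x,p)=0$ otherwise. Let $T^{(r)}$ be the pointwise infimum of all $H_r$-supersolutions. Since $H_0=\max\{H,0\}$, Lemma II.1 gives

$$T^*=T^{(0)}\le T^{(1)}\le\dots\le T^{(\infty)}.$$

The following theorem is the main result. We read $2^{-\infty}$ as $0$.

**Theorem III.1.** Suppose that Assumptions II.1 and III.1 hold, and let $r\in\{0,1,\dots,\infty\}$. With probability one, the following hold for all $x$.

- (P1) If $k_n^{2^{j-1}}=o(\log n)$ for every integer $j$ with $1\le j\le r$, then $\liminf_n\widehat T_n(x)\ge T^{(r)}(x)$.
- (P2) If $\varepsilon_n^{2N+3}k_n\ge(\log n)^{2^{-r}}$ for all large $n$, then $\limsup_n\widehat T_n(x)\le T^{(r)}(x)$.

When both hypotheses hold, $T^{(r)}$ is itself an $H_r$-supersolution.

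For example, take $\varepsilon_n=1/\log k_n$ for large $n$. The limits are then as follows.

| Neighbors $k_n$ | Limit of $\widehat T_n$ |
|---|---|
| $(\log n)^\beta$ with $\beta>1$ | $T^*$ |
| $(\log n)^\beta$ with $2^{-r}<\beta<2^{1-r}$, $r\geq1$ | $T^{(r)}$ |
| $\log\log n$ | $T^{(\infty)}$ |

The next result describes when pruning changes the answer.

**Corollary III.1.** Suppose that Assumption II.1 holds.

- (Q1) We have $T^{(r)}=T^*$ for all goal and constraint sets satisfying (A1) if and only if $H_r=H_0$ on $\operatorname{int}\mathcal X\times\mathbb R^N$.
- (Q2) Suppose that $f=f_1(x,u)+f_2(x,w)$ and that each $f_2(x,W)$ spans a subspace of dimension at most $N-2$. Then $H_\infty=H_0$.
- (Q3) If $N=2$, then $\Sigma_1(x)=\Sigma_\infty(x)$. This set is the union of the components of $\Sigma_0(x)$ of length at least $\pi$.

So if $H_\infty=H_0$, every $k_n$ allowed by Assumption III.1 gives the true value, with $\varepsilon_n=k_n^{-1/(2N+3)}$. If instead $H_\infty\ne H_0$ at some interior state, there are goal and constraint sets for which every $k_n=(\log n)^{o(1)}$ fails.

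### C. Discussion

Here is an informal account of the exponents. Measure length in units of $h_n$, and write $k$ for $k_n$. A hole a few steps wide has probability $e^{-\Theta(k)}$, so holes appear once $k\ll\log n$. If $P$ is isolating for $\Sigma_0$, the demon can confine the state to a cone, roughly polar to $P$, whose apex is in a hole. The only way out is through the apex, where there is no sample. Progress in the directions of $P$ is thereby stopped.

To pass a hole, the angel borrows other directions, and these may themselves have been stopped. The demon can exploit this near a point that is surrounded by holes at every scale. Beyond the scale $e^{O(k)}$, holes are everywhere anyway. Below it there are $O(k)$ dyadic scales, each costing a factor $e^{-O(k)}$. Such points thus have probability $e^{-O(k^2)}$. Repeating the construction squares the exponent, and the structures of rank $r$ appear when $k^{2^{r-1}}\ll\log n$.

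The results are asymptotic, and the constants in the proofs are very large. They concern a step size that is the same at all samples. We do not determine the limit when $k_n$ has exactly the order of a threshold.

## IV. The staircase: every threshold occurs

By (Q3), pruning stops after one round in the plane. In dimension three it can go on forever.

**Theorem IV.1.** Let $N=3$, $\mathcal X=\mathcal B(0,2)$, $\mathcal X_{\rm free}=\mathcal B(0,1)$ and $\mathcal X_{\rm goal}=\mathbb S$. There are state-independent dynamics, satisfying Assumption II.1, of each of the following kinds.

- (R1) One choice of dynamics has $T^*(0)<T^{(1)}(0)<T^{(2)}(0)<\cdots$, and all these numbers are finite.
- (R2) For each integer $r\ge1$, some choice has $T^{(r-1)}=T^*$ everywhere and $T^*(0)<T^{(r)}(0)=\infty$.

Take $k_n=(\log n)^\beta$ and $\varepsilon_n=1/\log k_n$. In (R1), the limit at the origin changes whenever $\beta$ crosses one of $1,\frac12,\frac14,\dots$. In (R2), the algorithm converges to $T^*$ if $\beta>2^{1-r}$, whereas $\widehat T_n(0)\to\infty$ if $\beta<2^{1-r}$.

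## V. Examples

We revisit the two games simulated in [3], under Assumptions II.1 and III.1. The parameters prescribed in [3] lie above all the thresholds, so what follows does not bear on those simulations.

Both examples use one observation. *If $H_1(x,\cdot)\equiv0$ for all $x$ in a neighborhood of the goal, then $T^{(1)}=\infty$ off the goal.* To see this, take a smooth $\chi\ge0$ that vanishes exactly on the goal and equals $1$ outside a compact subset of the neighborhood. Suppose that an $H_1$-supersolution $V$ is finite somewhere off the goal. For large $L$, the function $V-L\chi$ has a negative minimum, attained at some $x$ off the goal. But $H_1(x,-L\nabla\chi(x))=0$, a contradiction.

### A. Fence escape

Each player controls one coordinate, with speed at most $1$. Hence $H=|p_1|-|p_2|$, and $\Sigma_0$ consists of two arcs of length $\pi/2$. By (Q3), $H_1\equiv0$. If $k_n=o(\log n)$, then almost surely $\widehat T_n\to\infty$ at every state off the goal. In particular, $N-2$ cannot be replaced by $N-1$ in (Q2).

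### B. Homicidal chauffeur

The pursuer is the angel. In the planar reduction, with the parameters of [3], the goal is $\{\|x\|_\infty\le0.05\}$ and

$$H(x,p)=5|p_1x_2-p_2x_1|-p_1-\tfrac12|p|.$$

For $|x|<0.1$, the set $\Sigma_0(x)$ lies in the open half circle $\{p_1<0\}$, so $\Sigma_1(x)=\emptyset$. This disc contains the goal. If $k_n=o(\log n)$, the estimates therefore tend to infinity at every state off the goal, although capture is possible from states just ahead of the pursuer.

The unreduced game behaves differently. There $N=5$, with the heading treated as a real coordinate, and the evader's velocities span a plane. By (Q2), arbitrarily slow growth of $k_n$ suffices. The threshold thus depends on the state space in which the game is sampled.

## VI. Conclusions

We have identified the limit of synchronous sampled value iteration between consecutive thresholds $(\log n)^{2^{-r}}$, for a slowly vanishing relative dilation. Each threshold corresponds to one round of pruning, and all of them occur in dimension three. The behavior at the thresholds, and the effect of choosing the step size locally, remain open.

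## VII. Appendix

For a supersolution $V\not\equiv\infty$ and $\sigma>0$, put

$$V_\sigma(x)=\min_y\Big\{V(y)+\frac{|x-y|^2}{2\sigma}\Big\}.$$

Let $V$ be a $G$-supersolution. Any minimizer $\bar x$ lies in $\mathcal X_{\rm free}$, and the quadratic term is a test function at $\bar x$. Hence

$$|x-\bar x|^2\le2\sigma V_\sigma(x),\qquad G\big(\bar x,(\bar x-x)/\sigma\big)\ge1\ \text{ if }\bar x\notin\mathcal X_{\rm goal}.\tag{2}$$

### A. Proof for Lemma II.1

*Closure.* Let $x_j\to x$ and $s_j\to0$. Suppose that from $x_j$ some strategy always comes within $s_j$ of the goal by time $t+s_j$, while staying within $s_j$ of $\mathcal X_{\rm free}$. We claim that some strategy guarantees time $t$ from $x$.

For each $w(\cdot)$, take the locally uniform limit of the trajectories along a fixed free ultrafilter. The limit depends on $w$ in a nonanticipating way, and it reaches the goal within $\mathcal X_{\rm free}$ by time $t$. By (A3) it satisfies $\dot x\in f(x,U,w)$ almost everywhere. Choosing the lexicographically least $u$ that realizes $\dot x$ gives the strategy. In particular, $T^*$ is lower semicontinuous and optimal strategies exist.

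*Supersolution.* Let $\varphi$ be a test function for $T^*$ at $x\notin\mathcal X_{\rm goal}$. An optimal strategy, played against a constant $w$, gives $T^*(x(s))\le T^*(x)-s$ for small $s$. Thus $\varphi(x(s))\le\varphi(x)-s$. Letting $s\to0$ and minimizing over $w$ gives $H(x,-\nabla\varphi(x))\ge1$.

*Minimality.* Let $V$ be an $H$-supersolution with $V(x_0)<\infty$. Fix a small $\Delta$, and put $\sigma_i=\sqrt\Delta\,(1+3\ell\Delta)^i$. At the state $x_i$, take a minimizer $\bar x$ for $V_{\sigma_i}(x_i)$, and stop if it lies in the goal. Otherwise, for time $\Delta$, answer $w(s)$ with a Borel maximizer of $(\bar x-x_i)\cdot f(\bar x,\cdot,w(s))$. With $d=|\bar x-x_i|$, (2) gives

$$|x_{i+1}-\bar x|^2\le d^2-2\sigma_i\Delta+2\ell\Delta d(d+M\Delta)+M^2\Delta^2\le(1+3\ell\Delta)d^2-2\sigma_i\Delta+O(\Delta^2).$$

So $V_{\sigma_{i+1}}(x_{i+1})\le V_{\sigma_i}(x_i)-(1-o(1))\Delta$ as $\Delta\to0$. The procedure stops by time $V(x_0)+o(1)$, and $d=O(\Delta^{1/4})$ throughout. The closure property gives $T^*(x_0)\le V(x_0)$. ∎

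### B. Preliminary results for (P1)

In this subsection the unit of length is the time step. Let $S\subset\mathbb R^N$ be locally finite, let $\mathbb L=(4N)^{-1}\mathbb Z^N$, and let $0<\theta\le\frac12$. A set is *$\theta$-dense in $\mathcal B(z,s)$* if it meets every ball of radius $\theta s$ whose center lies in $\mathcal B(z,s)$.

Every point of $\mathbb L$ is a *$\theta$-pin of rank $0$*. A point $z\in\mathbb L$ is a *$\theta$-pin of rank $r+1$* if

- $S\cap\mathcal B(z,1/\theta)=\emptyset$, and
- the $\theta$-pins of rank $r$ are $\theta$-dense in $\mathcal B(z,s)$ for every $s\ge1/\theta$.

For rank $1$, the second condition is automatic. Three facts follow by induction. A pin remains a pin when points are deleted from $S$. A pin of rank $r+1$ is a pin of rank $r$. If $\theta'\le\theta$, a $\theta'$-pin is a $\theta$-pin; for scales $s<1/\theta'$, use the density condition at $1/\theta'$.

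#### 1) Pins stop the angel

Fix a state $x_0$. In the *$\theta$-game*, at a position $y\in S$, the demon names $w$. The angel then moves to some $y'\in S$ with $y'-y\in f(x_0,U,w)+\mathcal B(0,\theta)$. Play ends if there is no such point.

**Lemma VII.1.** Let $r<\infty$, and let $F\subseteq\mathbb S\setminus\Sigma_r(x_0)$ be compact. There are $\gamma,\theta>0$ with the following property, for every $S$. Suppose that $y_0\in S$, $s>0$, $p\in F$, and the $\theta$-pins of rank $r$ are $\theta$-dense in $\mathcal B(y_0,s)$. Then in the $\theta$-game from $y_0$, the demon can ensure that all positions $y$ satisfy

$$p\cdot(y-y_0)+\gamma|y-y_0|\le4s.\tag{3}$$

*Proof.* The property survives decreasing $\theta$ or $\gamma$. Also, (3) for $p$ implies (3) for all directions within $\gamma/2$ of $p$, with $\gamma/2$ in place of $\gamma$. By compactness, it suffices at each rank to treat a single direction $p$.

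For $r=0$, let $H(x_0,p)=-2\eta<0$ and take $\theta\le\eta$. A constant $w$ forces $p\cdot d\le-\eta\le-\eta|d|/M_1$ for every displacement $d$. Summing gives (3).

Assume the lemma for $r$, and let $p\notin\Sigma_{r+1}(x_0)$. If $p\notin\Sigma_r(x_0)$, the induction hypothesis applies directly. Otherwise $\mathcal B(p,\gamma_0)\subset P$ for some $\gamma_0\in(0,1]$ and some cone $P$ isolating for $\Sigma_r(x_0)$. Let $\gamma_1,\theta_1$ be the rank-$r$ constants for $\partial P\cap\mathbb S$. Put

$$\kappa=\min\{\gamma_0/8,\gamma_1/3\},\qquad\nu=\kappa^2/2,\qquad\omega=\kappa\nu/4.$$

The polar cone $P^\circ=\{y:q\cdot y\le0\ \forall q\in P\}$ has interior points, because $P$ is pointed. Choose $\theta$ so small that $2\theta\le\theta_1\omega$, $M_1\theta\le\nu$, and $\mathcal B(e,\theta)\subset P^\circ$ for some unit vector $e$.

The ball $\mathcal B(y_0-se,\theta s)$ contains a pin of rank $r+1$. Take this pin as the origin. Then $y_0\in P^\circ$ and $|y_0|\le2s$. Every $y\in S$ has $|y|>1/\theta$, so a move from $y$ has length at most $M_1\le\nu|y|$.

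Let $\Pi$ be the nearest-point projection onto $P$, and put $\psi(y)=|\Pi y|-\kappa|y|$. Recall that $y-\Pi y\in P^\circ$ and $|\Pi y|=\operatorname{dist}(y,P^\circ)$. The demon plays in phases, each starting at a point $y$ with $\psi(y)\le0$.

*Case 1: $\psi(y)<-\kappa|y|/2$.* The phase is one arbitrary move. Since $\psi$ is $2$-Lipschitz and $2\nu\le\kappa/2$, it ends with $\psi\le0$.

*Case 2: $\kappa|y|/2\le|\Pi y|\le\kappa|y|$.* Then $y\notin P$, so $q=\Pi y/|\Pi y|$ lies in $\partial P\cap\mathbb S$. The pins of rank $r$ are $\theta$-dense in $\mathcal B(0,2|y|)$, hence $\theta_1$-dense in $\mathcal B(y,\omega|y|)$. By induction, the demon can keep the total displacement $d$ from $y$ in the set

$$q\cdot d+\gamma_1|d|\le4\omega|y|=\kappa\nu|y|.$$

The phase ends when $|d|\ge\nu|y|$ for the first time. During the phase $|d|\le2\nu|y|$, and therefore

$$|\Pi(y+d)|\le|\Pi y+d|\le|\Pi y|+q\cdot d+\frac{|d|^2}{2|\Pi y|}\le|\Pi y|+q\cdot d+\kappa|d|.$$

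It follows that

$$\psi(y+d)\le\psi(y)+q\cdot d+2\kappa|d|\le\kappa(\nu|y|-|d|).$$

The right side is at most $\kappa|y+d|$ throughout the phase, and at most $0$ if the phase ends.

Thus every position $y$ satisfies $|\Pi y|\le2\kappa|y|$. Since $\mathcal B(p,\gamma_0)\subset P$,

$$p\cdot y+\gamma_0|y|=\max_{q\in\mathcal B(p,\gamma_0)}q\cdot y\le2|\Pi y|\le\gamma_0|y|/2.$$

Together with $|y_0|\le2s$, this gives (3) with $\gamma=\gamma_0/2$. ∎

#### 2) Densities of pins

We use the Harris inequality for Poisson processes: decreasing events are positively correlated [16, Ch. 20]. It extends to countable intersections by taking limits.

**Lemma VII.2.** Fix $\theta$ and an integer $r\ge1$. There are $C>0$ and $a\in(0,1]$ such that the following hold when $S$ is a Poisson process of intensity $\lambda\ge1$.

- (S1) The origin is a $\theta$-pin of rank $r$ with probability $\pi_r\ge\exp(-C\lambda^{2^{r-1}})$.
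- (S2) For $s\ge\exp(C\lambda^{2^{r-1}})$, the probability $m_r(s)$ that $\mathcal B(0,s)$ contains no such pin is at most $\exp(-s^a)$.

*Proof.* For $r=1$, (S1) is the probability that a fixed ball is empty. Considering order $s$ disjoint balls gives (S2). Assume both claims for $r$. Constants below depend only on $N,\theta,r$.

For $z\in\mathbb L$ and $t=2^i/\theta$ with $i\ge0$, choose $J=J(N,\theta)$ lattice points such that the balls of radius $\theta t/2$ about them cover $\mathcal B(z,2t)$. If each of these balls contains a pin of rank $r$, then the density condition at $z$ holds at all scales in $[t,2t]$. The Harris inequality gives

$$\pi_{r+1}\ge e^{-C\lambda}\prod_{i\ge0}\big(1-m_r(2^{i-1})\big)^J.$$

We have $1-m_r\ge\pi_r$ at every scale. Only $O(\lambda^{2^{r-1}})$ indices fall below the range of (S2), and the others contribute a constant factor. This proves (S1) for $r+1$.

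Now let $s\ge\exp(C'\lambda^{2^r})$ with $C'$ large, and put $R=\sqrt s$. Let $E$ be the event that the pins of rank $r$ are $\theta$-dense in $\mathcal B(z,t)$ for all $z\in\mathbb L\cap\mathcal B(0,2s)$ and all $t\ge R$. The same coverings and a union bound give $\mathbb P(E^c)\le\exp(-s^{a/3})$.

On $E$, being a pin is a local property in the following sense. Let $j\le r+1$, and let $S'\subseteq S$ agree with $S$ on a ball $\mathcal B(z,2jR)\subseteq\mathcal B(0,2s)$. If $z$ is a pin of rank $j$ for $S'$, then it is one for $S$.

This follows by induction on $j$. The empty ball lies in the region where the two sets agree. The density conditions at scales at least $R$ hold by $E$. At smaller scales they involve only pins of rank $j-1$ in $\mathcal B(z,2R)$, to which the induction hypothesis applies.

Choose at least $c\sqrt s$ points $z\in\mathbb L\cap\mathcal B(0,s)$ whose balls $\mathcal B(z,2(r+1)R)$ are disjoint. Each $z$ is a pin of rank $r+1$ for the restriction of $S$ to its ball with probability at least $\pi_{r+1}$. These events are independent. Hence

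$$m_{r+1}(s)\le\exp(-s^{a/3})+\exp(-c\sqrt s\,\pi_{r+1})\le\exp(-s^{a/4}).\qquad∎$$

### C. Proof for (P1)

By Assumption III.1, $h_n=n^{-1/N+o(1)}$ and $1/h_n\le\sqrt n$ for large $n$. For each fixed $t$,

$$1\le h_m/h_n\le(n/m)^{1/N}=1+O(n^{-1/2})\qquad\text{if }n-t/h_n\le m\le n.\tag{4}$$

First let $r$ be finite. Except with probability $e^{-cn}$, the set $S_n/h_n$ can be coupled inside a Poisson process of intensity $2k_n/\mu(\mathcal X)$. If $r\geq1$, the hypothesis of (P1) puts the radius $h_n^{-1/2}$ in the range of (S2). Apply a union bound over polynomially many lattice points and the Borel–Cantelli lemma. Almost surely, for each rational $\theta$ and all large $n$,

$$\text{the $\theta$-pins of rank $r$ for $S_n/h_n$ are $\theta$-dense in }\mathcal B\big(y,2h_n^{-1/2}/\theta\big)\text{ for all }y\in\mathcal X/h_n.\tag{5}$$

For $r=0$ this is trivial. Work on this event, and define

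$$\underline T(x)=\liminf_{n\to\infty,\ y\to x,\ y\in S_n}T_n(y).$$

This function is lower semicontinuous, infinite off $\mathcal X_{\rm free}$, and at most $\liminf_n\widehat T_n$. It suffices to show that it is an $H_r$-supersolution.

Let $\varphi$ be a test function at $x_0\notin\mathcal X_{\rm goal}$, where $\underline T(x_0)<\infty$, and put $p=-\nabla\varphi(x_0)$. Along a subsequence, choose $y_n\in S_n$ with $y_n\to x_0$ and $T_n(y_n)\to\underline T(x_0)$.

Fix a small $\Delta>0$. Starting from $y_n$, unfold (1) for $\lfloor\Delta/h_n\rfloor$ rounds. The demon uses any strategy and the angel takes a minimizing reply. The values stay finite, and the play stays in $\mathcal B(x_0,2M_1\Delta)$, away from the goal. So all rounds are played, and the value drops by at least $\Delta-o(1)$. Any limit point $x'$ of the final positions satisfies $\underline T(x')\le\underline T(x_0)-\Delta$. Therefore

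$$p\cdot(x'-x_0)\ge\Delta-O(\Delta^2).\tag{6}$$

Let the demon first play a constant $w$ attaining the minimum in $H(x_0,p)$. By (4) and $\varepsilon_n\to0$, we get $p\cdot(x'-x_0)\le\Delta H(x_0,p)+O(\Delta^2)$. Hence $H(x_0,p)\ge1$.

Suppose that $p/|p|\notin\Sigma_r(x_0)$, and take a rational $\theta$ from Lemma VII.1. For small $\Delta$ and large $n$, the play divided by $h_n$ is a play of the $\theta$-game on $S_n/h_n$. By (3) and (5), the demon can keep the progress in the direction $p/|p|$ below $8h_n^{1/2}/\theta$ in the original units. Then $p\cdot(x'-x_0)\le0$, contradicting (6). Thus $H_r(x_0,p)\ge1$.

For $r=\infty$, the argument applies at every finite rank, so $p/|p|\in\Sigma_\infty(x_0)$. ∎

### D. Preliminary results for (P2)

#### 1) Detours

The next lemma shows that a direction which survives pruning can be carried around an obstacle.

**Lemma VII.3.** Let $\delta>0$ be small enough in terms of $N$, let $\Lambda=\lceil\exp(\delta^{-N-1})\rceil$, and let $A\subseteq\mathbb S$ be compact. Consider the following game in $\mathbb R^N$. The angel names a vector $q$ with $\operatorname{dist}(q,A)\le\delta$. The demon displaces the state by any $d$ with $|d|\le1$ and $q\cdot d\ge\delta$.

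Suppose that $\operatorname{dist}(p,A')\le\delta/2$ and $|y|\ge\delta^{-3}$. From $y$, the angel can force a state $y'$ with $p\cdot y'\ge3|y|$ within $\Lambda|y|$ moves, while the norm of the state stays at least $\delta|y|/16$.

*Proof.* We first describe one *stage*. Let $a\in A$ and $|\tilde p-a|\le\delta/2$. Suppose that the current state $y$ has norm $R\ge\delta^{-3}$ and satisfies $a\cdot y\ge-\delta R/4$. Put $q=a+\delta y/(2R)$, so that $q\cdot y\ge\delta R/4$. Define

$$\Phi(x)=-\delta^{-1}\log\big(e^{-\delta q\cdot x}+e^{-\delta(\tilde p\cdot x+3R)}\big).$$

This function lies between $\min\{q\cdot x,\ \tilde p\cdot x+3R\}$ and that minimum less $\delta^{-1}$. Hence $\Phi(y)\ge\delta R/8$. Its gradient lies on the segment $[\tilde p,q]\subset\mathcal B(a,\delta/2)$, and its Hessian has norm at most $\delta^3/4$.

The angel names the gradient at each move, which raises $\Phi$ by at least $\delta/2$. Throughout, $2|x|\ge q\cdot x\ge\Phi(x)\ge\delta R/8$. Within $13R/\delta$ moves we have $\Phi\ge6R$, and the stage ends. At that time

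$$\tilde p\cdot x\ge3R,\qquad R\le|x|\le14R/\delta.$$

Next choose $a_0\in A'$ with $|p-a_0|\le\delta/2$. Given $a_0,\dots,a_i$, let

$$E_i=\operatorname{conv}\{a_0,\dots,a_i\}+\mathcal B(0,\delta/4).$$

If $0\in E_i$, stop and put $m=i$. Otherwise $E_i$ generates a pointed cone containing $a_0$. This cone is not isolating, because $a_0\in A'$. So we may choose $a_{i+1}\in A$ on its boundary. The new point is at distance at least $\delta/4$ from all earlier ones. By volume comparison, the construction stops with $m+1\le(9/\delta)^N$.

Call an index $l$ *usable* at $y$ if $a_l\cdot y\ge-\delta|y|/4$. Since $0\in E_m$, some index is usable at every $y$. Since $a_{i+1}$ is a positive multiple of a point of $E_i$, the inequality $a_{i+1}\cdot y\ge0$ implies that some $l\le i$ is usable.

At each state the angel takes the least usable index $l$. If $l>0$, the angel plays a stage with $a=\tilde p=a_l$, after which the least usable index is smaller. If $l=0$, the angel plays a final stage with $a=a_0$ and $\tilde p=p$. There are at most $m+1$ stages, and their initial norms do not decrease. The total number of moves is at most $(15/\delta)^{m+1}|y|\le\Lambda|y|$. ∎

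#### 2) Defects

Assume the hypothesis of (P2). Fix a large $n$, and drop it from $h,\alpha,\varepsilon,k$. Put $b=\varepsilon^{2N+3}k\ge1$. For $j\ge0$, define

$$\delta_j=\frac{2^{-j}\varepsilon}{16M_1},\qquad\Lambda_j=\big\lceil\exp(\delta_j^{-N-1})\big\rceil,\qquad J_j=\big\lceil2^{N+3}b^{2^j}\big\rceil,\qquad c_j=b^{2^j}\delta_j^{-N-2},$$

$$L_0=1,\qquad L_{j+1}=\Lambda_j^{5J_j}L_j,\qquad R_j=M_1L_jh,\qquad Q_j=\Lambda_j^{3J_j}.$$

Summing a geometric series gives, with $C$ depending only on $N$,

$$\log L_{j+1}\le C\delta_jc_j.\tag{7}$$

Tile $\mathbb R^N$ by half-open cubes of diameter $\alpha/8$. A cube is *empty* if it is contained in $\mathcal X$ and contains no point of $S_{\lceil n/2\rceil}$. Let $D_0$ be the set of centers of empty cubes. Let $D_{j+1}$ be the set of cube centers $z$ such that $\mathcal B(z,3R_{j+1})$ contains $J_j$ points of $D_j$ that are pairwise more than $8R_j$ apart.

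**Lemma VII.4.** Let $j_*$ be the least $j$ with $c_j\ge4\log n$. Then $j_*\le r$ and $L_{j_*}=n^{o(1)}$. Almost surely, $D_{j_*}\cap\mathcal X=\emptyset$ for all large $n$.

*Proof.* The index exists because $c_j\to\infty$. For finite $r$ we have $c_r\ge4b^{2^r}\ge4\log n$. The bound on $L_{j_*}$ follows from (7), since $\delta_0\to0$.

We claim that any $m$ centers, pairwise more than $8R_j$ apart, all lie in $D_j$ with probability at most $e^{-mc_j}$. For $j=0$, the probability is at most $\exp(-mc\,\varepsilon^Nk)$ with $c=c(N,\mathcal X)>0$. This suffices, because $c_0=O(\varepsilon^{N+1}k)$.

If $m$ centers, pairwise more than $8R_{j+1}$ apart, lie in $D_{j+1}$, then they supply $mJ_j$ points of $D_j$ that are pairwise more than $8R_j$ apart. Each of these points has at most $(C'L_{j+1}/\varepsilon)^N$ possible locations. By (7), this number is at most $e^{c_j/2}$ for large $n$, uniformly in $j$. The probability is therefore at most $\exp(-mJ_jc_j/2)\le\exp(-mc_{j+1})$.

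The set $\mathcal X$ contains $O(\alpha^{-N})=O(n)$ centers. Apply the claim with $m=1$, a union bound, and the Borel–Cantelli lemma. ∎

We record a consequence of the definition. Suppose that $\operatorname{dist}(x,D_{j+1})>2R_{j+1}$, and let $z$ be the center of the cube containing $x$. Then $z\notin D_{j+1}$. Taking a maximal separated family shows that

$$D_j\cap\mathcal B(z,3R_{j+1})\text{ is covered by fewer than }J_j\text{ balls of radius }8R_j.\tag{8}$$

All other points of $D_j$ are at distance more than $R_{j+1}$ from $\mathcal B(x,R_{j+1})$.

#### 3) Moves at every scale

Fix a reference state $\bar x$. We move a marker in $\mathbb R^N$, which will later be rounded to a sample. In an *elementary move* with parameter $q$, where $|q|\ge\frac12$, the demon names $w$. The angel picks $u$ maximizing $q\cdot f(\bar x,u,w)$, and the marker goes from $x$ to

$$x'=x+hf(\bar x,u,w)+\frac{\alpha q}{2|q|}.\tag{9}$$

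Then $|x'-x|\le R_0$ and $q\cdot(x'-x)\ge h\,g(q)$, where $g(q)=H(\bar x,q)+\varepsilon/4$. If $\operatorname{dist}(q,\Sigma_0(\bar x))\le\delta_0$, then $g(q)\ge\varepsilon/8=2M_1\delta_0$.

Call $x$ *$j$-clear* if $\operatorname{dist}(x,D_i)>Q_iR_i$ for every $i<j$.

**Lemma VII.5.** Suppose that $x$ is $j$-clear, $\operatorname{dist}(x,D_j)>2R_j$, and $\operatorname{dist}(p,\Sigma_j(\bar x))\le\delta_j$. Using at most $L_j$ elementary moves, none of which lands in an empty cube, the angel can force a $j$-clear point $x'$ with

$$p\cdot(x'-x)\ge(1-2\delta_0+2\delta_j)\,g(p)L_jh.\tag{10}$$

We call this a *$j$-move* with parameter $p$.

*Proof.* For $j=0$, use one elementary move. Assume the lemma for $j$, and take $x,p$ as in the statement for $j+1$. Measure length in units of $R_j$, and drop the index $j$ from $\delta,\Lambda,J,Q$.

A $j$-move has length at most $1$ and ends at a $j$-clear point. With parameter $q$, it gains at least $\delta$ in $q\cdot x$. Thus, at distance more than $2$ from $D_j$, the $j$-moves realize the game of Lemma VII.3 with $A=\Sigma_j(\bar x)$. Note also that $\operatorname{dist}(p,A')\le\delta/2$. During the first $\Lambda^{5J}$ such moves, only the points of $D_j$ covered in (8) can come within distance $Q$ of the marker.

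*Separating the defects.* Start with the balls in (8), of common radius $s=8$. While two centers are within $\Lambda^2s$ of each other, discard one and replace $s$ by $\Lambda^3s$. The remaining balls still form a cover. We end with fewer than $J$ centers $z_l$, pairwise more than $\Lambda^2s$ apart, and with $s\le8\Lambda^{3J-3}$.

Put $t=\delta^{-3}s$. The initial point is outside all the balls $\mathcal B(z_l,t+1)$, because it is $(j+1)$-clear and $t+1+s\le Q$.

*The strategy.* Outside these balls, the angel makes *plain moves*, meaning $j$-moves with parameter $p$. If a plain move ends in $\mathcal B(z_l,t+1)$, its endpoint is at distance more than $t$ from $z_l$. The angel then performs the detour of Lemma VII.3 with origin $z_l$.

The detour keeps a distance of at least $\delta t/16>s+2$ from $z_l$. It lasts at most $\Lambda(t+1)$ moves, and stays within $(\Lambda+1)(t+1)\le\Lambda^2s/3$ of $z_l$. Hence it avoids the other balls, and all its $j$-moves are available. It ends at a point $y$ with

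$$p\cdot(y-z_l)\ge3t>2(t+1).$$

Since $|p|\le2$, the detour increases the linear function $p\cdot x$ beyond its maximum on $\mathcal B(z_l,t+1)$. Plain moves increase this function as well. So each ball causes at most one detour, and all detours together use at most $JQ$ moves.

*Stopping.* The angel makes $\Lambda^{5J}-\Lambda^{4J}$ plain moves, with detours as needed. The angel then continues until a plain move would start from a $(j+1)$-clear point, and stops there.

A starting point that is not $(j+1)$-clear lies within $Q+8$ of one of the centers in (8). On such a ball, $p\cdot x$ varies by at most $4(Q+8)$, and each plain move gains at least $\delta$. So at most $6JQ/\delta$ plain moves start at such points. Since $JQ+6JQ/\delta\le\Lambda^{4J}$, the strategy stops within $\Lambda^{5J}$ moves.

The plain moves give (10) at level $j+1$, because

$$(1-\Lambda^{-J})(1-2\delta_0+2\delta_j)\ge1-2\delta_0+\delta_j=1-2\delta_0+2\delta_{j+1}.\qquad∎$$

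### E. Proof for (P2)

Work on the event of Lemma VII.4. Let $V$ be an $H_r$-supersolution with $V(x_*)<\infty$. Write $L=L_{j_*}$ and $R=R_{j_*}$, so that $R=h^{1-o(1)}$. For large $n$, every point in a fixed small neighborhood of $\mathcal X_{\rm free}$ is at distance more than $2R$ from $D_{j_*}$.

*A clear starting point.* Put $x^{(j_*)}=x_*$. Suppose that $\operatorname{dist}(x^{(i+1)},D_{i+1})>2R_{i+1}$. Consider a segment from $x^{(i+1)}$ of length $\Lambda_i^{4J_i}R_i\le R_{i+1}/2$. By (8), it contains a point $x^{(i)}$ with $\operatorname{dist}(x^{(i)},D_i)>2Q_iR_i$.

Continue down to $i=0$. Then $|x^{(0)}-x^{(i)}|\le R_i$ for every $i$. So $x^{(0)}$ is $j_*$-clear, lies within $R$ of $x_*$, and is not in an empty cube. Start the marker there.

*Descent.* Put $\sigma=h^{3/4}$, so that $V_\sigma(x^{(0)})\le V(x_*)+o(1)$. At the current marker position $x$, take a minimizer $\bar x$ for $V_\sigma(x)$. Stop if $\bar x$ lies in the goal.

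Otherwise, (2) shows that $p=(\bar x-x)/\sigma$ satisfies

$$H(\bar x,p)\ge1,\qquad p/|p|\in\Sigma_r(\bar x)\subseteq\Sigma_{j_*}(\bar x).$$

Make a $j_*$-move with reference state $\bar x$ and parameter $p/|p|$. By (10), its endpoint $x'$ satisfies

$$V_\sigma(x')\le V_\sigma(x)-p\cdot(x'-x)+\frac{R^2}{2\sigma}\le V_\sigma(x)-(1-o(1))Lh.$$

The procedure therefore stops after at most $(V(x_*)+o(1))/h$ elementary moves. By (2), the marker always stays within $O(h^{3/8})=o(\rho_n)$ of the current reference state, which lies in $\mathcal X_{\rm free}$. In particular, all the $j_*$-moves are available, and every cube that the marker visits is contained in $\mathcal X$.

*Rounding to samples.* Each visited cube is nonempty. For a marker position $x$, let $s(x)\in S_{\lceil n/2\rceil}$ be a sample in the same cube. Let successive elementary moves correspond to the iterations $m=n,n-1,\dots$. By (4) and (9),

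$$|s(x')-s(x)-h_mf(s(x),u,w)|\le\frac\alpha4+\frac\alpha2+h\cdot O\big(h^{3/8}+n^{-1/2}\big)\le\alpha\le\alpha_m,$$

because $\varepsilon\ge k^{-1/(2N+3)}=n^{-o(1)}$. So every rounded move is allowed in (1).

All these samples are within $\rho_n\le\rho_m$ of $\mathcal X_{\rm free}$, and the last is within $\rho_n$ of the goal. Backward induction in (1), together with (4), gives

$$\widehat T_n(x_*)\le T_n(s(x^{(0)}))\le V(x_*)+o(1).$$

Taking the infimum over $V$ proves (P2).

If both hypotheses of the theorem hold, the supersolution $\underline T$ from Section VII-C satisfies $T^{(r)}\le\underline T\le\limsup_n\widehat T_n\le T^{(r)}$. This proves the last assertion of Theorem III.1. ∎

### F. Proof for Corollary III.1

(Q1) If $H_r=H_0$ on $\operatorname{int}\mathcal X\times\mathbb R^N$, the two classes of supersolutions coincide.

For the converse, note that $\{(x,p):p\in\mathbb S\setminus\Sigma_j(x)\}$ is open in $\mathbb R^N\times\mathbb S$ for every $j$. This follows by induction: $\partial P\cap\mathbb S$ is compact, so an isolating cone $P$ remains isolating at nearby states. Taking a union covers $j=\infty$.

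Suppose that $x_0\in\operatorname{int}\mathcal X$, $H(x_0,p)>0$ and $p\in\mathbb S\setminus\Sigma_r(x_0)$. Let $\mathcal X_{\rm free}$ be a small ball about $x_0$ on which $p\notin\Sigma_r(x)$, and put

$$\mathcal X_{\rm goal}=\{x\in\mathcal X_{\rm free}:p\cdot(x-x_0)\ge0\}.$$

By maximizing $p\cdot f(x_0,\cdot,w)$, the angel reaches the goal from $x_0-sp$ for small $s>0$. On the other hand, suppose that an $H_r$-supersolution $V$ is finite somewhere off the goal. For large $L$, the function $V(x)+Lp\cdot(x-x_0)$ has a negative minimum, attained off the goal. This would require $H_r(x,Lp)\ge1$, which is false. So $T^{(r)}\ne T^*$.

For the remaining parts, observe that an isolating cone for $A$ contains every connected subset of $A$ that it meets. Hence a connected subset of $\Sigma_0(x)$ that contains two antipodal points lies in $\Sigma_\infty(x)$.

(Q2) Let $H(x,p)>0$, and let $u$ maximize $p\cdot f_1(x,\cdot)$. Choose a unit vector $q$ orthogonal to $f_1(x,u)$ and to $f_2(x,W)$. Then $H(x,p+tq)\ge H(x,p)>0$ for all real $t$. The closure of the radial projection of this line is connected, lies in $\Sigma_0(x)$, and contains $\pm q$. So $p/|p|\in\Sigma_\infty(x)$.

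(Q3) A component of length at least $\pi$ survives by the observation above. A shorter component has points outside $\Sigma_0(x)$ arbitrarily close to both of its ends. Two such points bound an isolating sector that contains the component. ∎

### G. Proof for Theorem IV.1

We construct a chain of sets on the sphere, each of which holds the tip of its predecessor in a socket. Pruning can then remove the chain only from its free end.

*A spiral.* For $i\ge0$, let $a_i$ be the unit vector along

$$b_i=\big(\cos(i\pi/2),\ \sin(i\pi/2),\ (-1)^i+2^{-i-1}\big).$$

The segments $[b_{i-1},b_i]$ lie on the prism $|p_1|+|p_2|=1$. On each face their heights strictly decrease with $i$. So they form a simple curve, which accumulates on a closed quadrilateral without meeting it. Let $\Gamma_i$ and $\Gamma$ be the radial projections onto $\mathbb S$ of $[b_{i-1},b_i]$ and of the quadrilateral.

The vectors $b_i+b_{i+2}$ and $b_{i+1}+b_{i+3}$ are nonzero and point in opposite directions. Hence no pointed cone contains four consecutive $a_i$. For the same reason, no pointed cone contains $\Gamma$.

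*The links.* At each $a_i$ with $i\ge1$, fix an open sector of tangent directions. It should have angle less than $\pi$, contain the direction of $\Gamma_i$, and exclude that of $\Gamma_{i+1}$.

For $i\geq1$, take a small spherical disc $O_i$ about $a_{i-1}$. Let $C_i^0$ be the union of $\Gamma_i\setminus\operatorname{int}O_i$ and the part of $\partial O_i$ outside the sector at $a_{i-1}$. For $i=1$, keep the whole circle. The set $C_i^0$ is connected and contains $a_i$. The convex cone that it generates contains $a_{i-1}$.

Let $K_i\supset C_i^0$ be the spherical convex hull of $O_i\cup\{a_i\}$. As $O_i$ shrinks, $K_i$ tends to $\Gamma_i$ and its angle at $a_i$ tends to zero. Choose $O_i$ so small that the following hold.

- Seen from $a_i$, the set $K_i$ lies in the chosen sector.
- Each point of $K_i$ is within $\frac13\operatorname{dist}\big(\Gamma_i,\ \Gamma\cup\bigcup_{|j-i|\ge2}\Gamma_j\big)$ of $\Gamma_i$.

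The first condition makes $K_i$ miss $C_{i+1}^0$. The second makes it miss $\Gamma$ and all $C_j^0$ with $j\ge i+2$. So there is a pointed cone $P_i$ that contains $K_i$ in its interior and misses the compact set $\Gamma\cup\bigcup_{j>i}C_j^0$.

Finally, let $C_j$ be a closed connected neighborhood of $C_j^0$ in $\mathbb S$, of thickness at most $2^{-j}$. Take it so thin that it lies in $\operatorname{int}P_j$ and misses $P_1,\dots,P_{j-1}$.

*Pruning the chain.* Put $A_m=\Gamma\cup\bigcup_{i>m}C_i$, a compact set. The cone $P_{m+1}$ is isolating for $A_m$ and removes $C_{m+1}$.

Now let $P$ be any isolating cone for $A_m$. It cannot meet $\Gamma$. If it meets $C_i$ with $i>m$, then it contains $C_i$, and hence $a_i$ and $a_{i-1}$. If $i-1>m$, it then contains $C_{i-1}$, and so on. Thus it contains $a_m,\dots,a_i$, which forces $i\le m+2$.

Therefore $A_m'$ is $A_{m+1}$ or $A_{m+2}$. Pruning $A_0$ exactly $r$ times gives $A_{m_r}$, where $0=m_0<m_1<\cdots$.

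*The dynamics.* For weights $g_i\in[0,1]$, define on $\mathbb S$

$$H(p)=-\operatorname{dist}(p,A_0)+\sum_ig_i\operatorname{dist}(p,\mathbb S\setminus C_i).$$

Extend $H$ by positive homogeneity. It is Lipschitz, with some constant $L$, and $\{p\in\mathbb S:H(p)\ge0\}=A_0$. Let $U=\mathcal B(0,1)$, $W=\mathbb S$, and

$$f(u,w)=H(w)w+2L\big(u-(u\cdot w)_+w\big).$$

Each set $f(U,w)$ is a half ball, so (A3) holds. With $\hat p=(p\cdot w)_+w$, we have

$$\max_up\cdot f(u,w)=H(w)\,p\cdot w+2L|p-\hat p|\ge H(\hat p)+L|p-\hat p|\ge H(p).$$

Equality holds for $w=p/|p|$. So $H$ is the Hamiltonian of $f$, and $\Sigma_r=A_{m_r}$.

*The values.* Let $\bar g=\max_{p\in\mathbb S}H_r(p)$. We claim that $T^{(r)}(0)=1/\bar g$, with $1/0=\infty$.

If $\bar g>0$ is attained at $p$, the function $(1-p\cdot x)/\bar g$, extended by $\infty$ off the unit ball, is an $H_r$-supersolution. This gives the upper bound.

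Conversely, let $V$ be an $H_r$-supersolution with $V(0)<\infty$. Take $s>0$ and $c>0$ with $c\bar g<1$. The minimum of $V(x)+c\sqrt{|x|^2+s^2}$ cannot be attained in the open unit ball, by the supersolution inequality. It is therefore attained on $\mathbb S$, so $V(0)+cs\ge c$. Letting $s\to0$ and $c\to1/\bar g$ proves the claim.

For (R1), choose positive weights for which $\max_{C_i}H$ strictly decreases with $i$. For (R2), let $g_i=1$ for $i=m_r$ and $g_i=0$ otherwise. Then $H_{r-1}=H_0\not\equiv0$ and $H_r\equiv0$. ∎

## References

[1] S. Karaman and E. Frazzoli. Sampling-based algorithms for optimal motion planning. *Int. J. Robotics Research*, 30(7), 2011.

[2] K. Solovey and M. Kleinbort. The critical radius in sampling-based motion planning. arXiv:1709.06290.

[3] E. Mueller, M. Zhu, S. Karaman and E. Frazzoli. Anytime computation algorithms for approach-evasion differential games. arXiv:1308.1174.

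[4] P. Cardaliaguet, M. Quincampoix and P. Saint-Pierre. Set-valued numerical analysis for optimal control and differential games. In *Stochastic and Differential Games*, Birkhäuser, 1999.

[5] G. Zhao, D. K. Jha, Y. Wang and M. Zhu. iPolicy: Incremental policy algorithms for feedback motion planning. arXiv:2401.02883.

[6] B. Bollobás, P. Smith and A. Uzzell. Monotone cellular automata in a random environment. arXiv:1204.3980.

[7] P. Balister, B. Bollobás, R. Morris and P. Smith. Subcritical monotone cellular automata. arXiv:2203.01917.

[8] J. Gravner and D. Griffeath. Random growth models with polygonal shapes. *Ann. Probab.*, 34(1), 2006.

[9] J. Gravner, A. E. Holroyd and D. Sivakoff. Polluted bootstrap percolation in three dimensions. arXiv:1706.07338.

[10] N. Dirr, P. W. Dondl and M. Scheutzow. Pinning of interfaces in random media. arXiv:0911.4254.

[11] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A*, 21, 1988.

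[12] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4, 1991.

[13] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[14] L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations. *Indiana Univ. Math. J.*, 33, 1984.

[15] A. I. Subbotin. *Generalized Solutions of First-Order PDEs*. Birkhäuser, 1995.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
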